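\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SW}{\operatorname{SW}}
\renewcommand{\mp}{\operatorname{mp}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}

\title{Optimal Stability of a Persistent Homology Measure\\ of Time Series Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The persistent homology of a sliding windows embedding depends continuously on the time series being embedded.
Krishnamoorthy and Thompson used this fact to show that their bi-conditional periodicity score, a measure of similarity between two series, is stable under small uniform perturbations and small shifts in frequency.
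We strengthen their theorem for both worst-case and random perturbations.
In the worst case, we find the optimal constants for the conditional score in every embedding dimension, and show that half a derivative suffices for Lipschitz stability in frequency as the dimension grows.
Our main result concerns Gaussian noise of fixed size.
Given $N$ noisy samples of two series of H\"older smoothness $\beta\ge 3/4$ with nondegenerate spectral peaks, we determine the minimax error in recovering the score, up to constants and simultaneously for all embedding dimensions $M$.
For the rescaled score, this error passes through three regimes, falling from $(\log N/N)^{\beta/(2\beta+1)}$ at $M=1$ to $(\sqrt{\log N}/N)^{2\beta/(4\beta+1)}$ for large $M$.
Stability bounds in the uniform norm cannot certify more than the first rate, whatever denoising is applied.
In high dimensions the score can thus be recovered polynomially faster than the series themselves.
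\end{abstract}

\noindent\textbf{Keywords:} time series, persistent homology, stability, minimax rates

\section{Introduction}\label{sec:intro}

Repetition in a time series can be studied through its spectrum or through its geometry.
For a series $f$ recorded on $[0,1]$, the spectral approach looks for a frequency $w_f$ at which
\[ F_f(w)=\int_0^1 f(t)e^{2\pi\mathrm{i}wt}\,dt \]
is largest in modulus.
The geometric approach fixes an embedding dimension $M$ and a lag $\tau$ and follows the curve
\[ \SW_{M,\tau}f(t)=\big(f(t),f(t+\tau),\dots,f(t+M\tau)\big). \]
A repeated pattern closes this curve into a loop, whose size is measured by the longest bar in one-dimensional persistent homology \cite{PH}.

Krishnamoorthy and Thompson \cite{KT} combine the two approaches.
They embed $f_1$ with lag $1/(w_{f_2}(M+1))$ and divide the length of the longest bar by $\sqrt3$.
Averaging over the two orders of the pair gives their bi-conditional periodicity score, $\score(f_1,f_2)$.
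Distances between windows grow like $\sqrt{M+1}$, so we state results for $S=\score/\sqrt{M+1}$.
Their main stability theorem \cite[Theorem 15]{KT} then gives, for differentiable series,
\begin{equation}\label{eq:KT}
|S(f_1,f_2)-S(f_1,g_2)|\le \frac{2}{\sqrt3}\left(\sqrt{\frac{M}{M+1}}\,\norm{f_2-g_2}_\infty+\frac{M}{M+1}\norm{f_1'}_\infty\left|\frac1{w_{f_2}}-\frac1{w_{g_2}}\right|\right).
\end{equation}
We ask how much stability the score really has.

\section{Limitations}\label{sec:limitations}

Inequality \eqref{eq:KT} leaves open whether its constants and its derivative are needed.
It also treats the shift in frequency as given, although that shift is caused by the perturbation.

The more serious limitation concerns Gaussian noise, which is the perturbation used in the experiments of \cite{KT}.
The largest of $N$ independent errors with standard deviation $\sigma$ is about $\sigma\sqrt{2\log N}$, so the bound gets worse as data accumulate.
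One can denoise first.
However, no procedure estimates all series of smoothness $\beta$ in the uniform norm at a rate better than
\begin{equation}\label{eq:sup}
(\log N/N)^{\beta/(2\beta+1)}
\end{equation}
\cite{Stone,Tsy}.
Hence \eqref{eq:sup} is the most that an inequality of the form \eqref{eq:KT} can certify, whatever its constants and whatever the value of $M$.
Such an inequality cannot see that errors in different coordinates of a window tend to cancel.

\section{Related Work}\label{sec:related}

The stability of Vietoris--Rips persistence \cite{CSO} was applied to sliding windows by Perea and Harer \cite{PH}, through the estimate $\norm{\SW_{M,\tau}(f-g)(t)}\le\sqrt{M+1}\norm{f-g}_\infty$.
The later noise guarantees known to us use the same estimate.
They include the bound of Kim, Kim, and Rinaldo \cite[Proposition 5.1]{KKR}, the confidence bounds of Park, An, Kim, and Kim \cite[Theorem 5.3]{PAKK}, and the bifurcation criterion of Barrios, Ech\'avez, and \'Alvarez \cite{BEA}.
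These error bounds vanish only if the noise amplitude does.
Park et al.\ also raise the problem of obtaining guarantees when the period is estimated from the same observations.
For general point clouds, high-dimensional noise is known to distort Euclidean persistence diagrams \cite{DBK,HIKL}.
Minimax rates are known for sublevel-set diagrams of noisy signals \cite{Hen}, and they agree with those of uniform estimation.

Several statistical ideas used here are borrowed.
A single $L^2$ norm can be estimated at the rate $N^{-2\beta/(4\beta+1)}$; see Lepski, Nemirovski, and Spokoiny \cite{LNS}.
Removing the bias of a squared distance by an inner product across independent halves of the data is standard in neuroimaging \cite{Wal}.
Our lower bounds use random signs and the second moment method in the manner of Ingster \cite{IS}, and our bandwidth selection is Lepski's \cite{Lep}.
These tools do not by themselves give the rate for the score.
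It depends on all pairs of overlapping windows, and a distance can be hard to estimate without affecting any bar.
A lower bound requires statistically indistinguishable series whose embeddings have different topology.

\section{Contributions and Organization}\label{sec:contributions}

We first treat worst-case perturbations.
We find the optimal constants for the conditional score (Theorem~\ref{thm:sharp}) and reduce the regularity needed for stability in frequency (Theorem~\ref{thm:half}).
We then improve \eqref{eq:KT} and bound its frequency term by the size of the perturbation (Theorem~\ref{thm:bi}).

Our main result is that, under Gaussian noise, the minimax error for $S(f_1,f_2)$ has exact order
\begin{equation}\label{eq:rate}
r_{N,M}=\max\left\{\left(\frac{\log N}{N(M+1)}\right)^{\frac{\beta}{2\beta+1}},\ \left(\frac{\sqrt{\log N}}{N\sqrt{M+1}}\right)^{\frac{\beta}{2\beta+1}},\ \left(\frac{\sqrt{\log N}}{N}\right)^{\frac{2\beta}{4\beta+1}}\right\}.
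\end{equation}
The upper bound is Theorem~\ref{thm:upper} and the lower bound is Theorem~\ref{thm:lower}.
They match including the logarithms, their constants do not depend on $M$, and both frequencies are estimated from the noisy data.
For Lipschitz series and large $M$, the exponent of $N$ improves from the $1/3$ of \eqref{eq:sup} to $2/5$.
We also identify the smallest embedding dimension that achieves the best rate (Corollary~\ref{cor:dim}).

Section~\ref{sec:def} contains the definitions and Section~\ref{sec:theory} the theorems and proofs.
Section~\ref{sec:alg} describes the computation, and Section~\ref{sec:discussion} lists remaining questions.

\section{Definitions}\label{sec:def}

\subsection{Persistent Homology}

Our estimated distances need not satisfy the triangle inequality.
We therefore work with \emph{dissimilarities} on a set $T$, meaning bounded symmetric functions $D:T\times T\to[0,\infty)$ that vanish on the diagonal.
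Homology has coefficients in any fixed field, and filtrations are indexed by radius as in \cite[Definition 1]{KT}.

\begin{definition}[Vietoris--Rips Complex and Maximum Persistence]
The simplices of $\cR_\epsilon(D)$ are the finite subsets of $T$ on which $D\le2\epsilon$.
We set
\[ \mp(D)=\sup\{b-a:\ 0\le a\le b,\ \ \mathrm{H}_1(\cR_a(D))\to\mathrm{H}_1(\cR_b(D))\text{ is nonzero}\}, \]
with $\sup\emptyset=0$.
\end{definition}

For a bounded Euclidean point cloud this is the length of the longest one-dimensional bar.
Repeating a point does not change it.

\subsection{Norms and Smoothness}

\begin{definition}[H\"older Class]
For $0<\gamma\le1$, let $[f]_\gamma=\sup_{s\ne t}|f(s)-f(t)|/|s-t|^\gamma$.
For $\beta>0$ and $n=\lceil\beta\rceil-1$, let $\norm{f}_\beta=\max_{l\le n}\norm{f^{(l)}}_\infty+[f^{(n)}]_{\beta-n}$.
The class $\Sigma(\beta,H)$ consists of all $f:[0,1]\to\mathbb{R}$ with $\norm{f}_\beta\le H$.
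\end{definition}

We write $\bar\beta=\min\{\beta,1\}$, so that $[f]_{\bar\beta}\le H$ on $\Sigma(\beta,H)$.

\subsection{The Periodicity Scoring Functions}

Throughout, $M\ge1$ and $m=M+1$.
A frequency $w$ has period $L=1/w$ and lag $\tau=L/m$, and a second frequency $w'$ has period $L'$.
A series is a bounded measurable function on an interval that contains $[t,t+L]$ for every starting time $t\in T$ and every period under consideration.

\begin{definition}[Conditional Periodicity Score]
Let $X_{f,w}(t)=m^{-1/2}\SW_{M,\tau}f(t)$ and $D_{f,w}(s,t)=\norm{X_{f,w}(s)-X_{f,w}(t)}$ for $s,t\in T$. Then
\[ S(f|w)=\mp(D_{f,w})/\sqrt3. \]
\end{definition}

Thus $\sqrt m\,S(f_1|w_{f_2})$ is the quantity $\score(f_1|f_2)$ of \cite[Definition 10]{KT}.
In Theorems~\ref{thm:sharp} and~\ref{thm:half}, the set $T$ is arbitrary.
After that, series are recorded on $[0,1]$, frequencies lie in a fixed band $W=[w_-,w_+]$ with $6\le w_-<w_+$, and $T=[0,1-1/w_-]$.
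The band keeps every window inside the record.
Only the lower bound uses the requirement of six cycles.

\begin{definition}[Bi-Conditional Periodicity Score]
Let $w_f$ be the smallest maximizer of $|F_f|$ on $W$, and set
\[ S(f_1,f_2)=\tfrac12\big(S(f_1|w_{f_2})+S(f_2|w_{f_1})\big). \]
We call $f$ \emph{$\kappa$-peaked} if $|F_f(w_f)|^2-|F_f(w)|^2\ge\kappa(w-w_f)^2$ for all $w\in W$.
\end{definition}

A series whose spectral maximum is unique and nondegenerate is $\kappa$-peaked for some $\kappa>0$.
The condition excludes ties, at which $w_f$ can jump.

\subsection{The Cross-Validated Score}

In the noise model we observe
\[ y_j=f(j/N)+\xi_j,\qquad j=1,\dots,N, \]
where the $\xi_j$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$.
Two series receive independent noise.
Fix an integer $k\ge\beta$.
A \emph{bandwidth} is a number $h=q/N$, where $q$ is an integer with $1\le q\le N/(2k)$.

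\begin{definition}[Even and Odd Smoothers]\label{def:smooth}
For $t\in[0,1]$, take the $kq$ sample times $j/N$ with $j$ even that are nearest to $t$.
Split them into $q$ arithmetic progressions, each with $k$ terms and step $2h$.
Interpolate the data on each progression by a polynomial of degree less than $k$, and let $\hat f^0(t)$ be the average of these $q$ polynomials at $t$.
Define $\hat f^1$ in the same way from the odd samples.
\end{definition}

\begin{definition}[Cross-Validated Score]\label{def:cv}
Round $s,t\in T$ down to $\mathbb Z/N$, and round $w\in W$ down to $w_-+\mathbb Z/N$.
Using the rounded values on the right, set
\[ \hat D_{h,w}(s,t)=\Big(\max\big\{0,\ \big\langle X_{\hat f^0,w}(s)-X_{\hat f^0,w}(t),\ X_{\hat f^1,w}(s)-X_{\hat f^1,w}(t)\big\rangle\big\}\Big)^{1/2} \]
and $\hat S(f|w)=\mp(\hat D_{h,w})/\sqrt3$.
Let $\hat w_f$ be the smallest maximizer on $W$ of $|\hat F|$, where $\hat F(w)=N^{-1}\sum_jy_je^{2\pi\mathrm{i}wj/N}$.
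Finally, set
\[ \hat S(f_1,f_2)=\tfrac12\big(\hat S(f_1|\hat w_{f_2})+\hat S(f_2|\hat w_{f_1})\big). \]
\end{definition}

\section{Theoretical Results}\label{sec:theory}

\subsection{Bounds on Maximum Persistence}

We need three topological facts.
The first is the usual interleaving argument \cite{CSO}, and the second reflects the chordality of indifference graphs \cite{Rob}.
The third certifies a long bar from information about one short stretch of a loop.

\begin{lemma}[Bounds on Maximum Persistence]\label{lem:top}
Let $D,D'$ be dissimilarities on $T\subseteq\mathbb R$.
\begin{enumerate}
\item[(a)] $|\mp(D)-\mp(D')|\le\norm{D-D'}_\infty$.
\item[(b)] If $D$ is \emph{monotone}, meaning $D(s',t')\le D(s,t)$ whenever $s\le s'\le t'\le t$, then $\mp(D)=0$.
\item[(c)] Suppose $T$ is an interval, $D$ is continuous, and $t_0<u_1<u_2<u_3<t_1$ are points of $T$ with $D(t_0,t_1)=0$.
Put $I_1=[u_1,u_2)$, $I_2=[u_2,u_3)$, and $I_0=T\setminus(I_1\cup I_2)$.
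If every triple in $I_0\times I_1\times I_2$ contains a pair with $D\ge\eta$, then $\mp(D)\ge\eta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\eta=\norm{D-D'}_\infty$. If $b-a\ge\eta$, then
$\cR_a(D)\subseteq\cR_{a+\eta/2}(D')\subseteq\cR_{b-\eta/2}(D')\subseteq\cR_b(D)$.
If the composite is nonzero on homology, so is the middle inclusion.
Hence $\mp(D')\ge\mp(D)-\eta$, and the claim follows by symmetry.

(b) Any cycle lies in the subcomplex spanned by finitely many times.
By monotonicity, the neighbors of the earliest time are pairwise adjacent, so its link is a simplex or is empty.
Deleting that vertex leaves $\mathrm H_1$ unchanged, and induction gives $\mathrm H_1=0$.

(c) Let $0<a\le b<\eta/2$.
A fine subdivision of $[t_0,t_1]$ containing $u_1$ and $u_2$, closed by the edge $t_1t_0$, is a cycle in $\cR_a(D)$.
No simplex of $\cR_b(D)$ meets all three sets $I_l$.
Sending $I_l$ to the vertex $l$ therefore maps $\cR_b(D)$ simplicially to the boundary of a triangle.
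Our cycle maps to a generator, so it is nonzero in $\mathrm H_1(\cR_b(D))$.
Let $a\to0$ and $b\to\eta/2$.
\end{proof}

\subsection{Stability Under Worst-Case Perturbations}

We begin with the conditional score.
The inequality below follows the standard route of \cite{PH,KT}; what we add is that its constants cannot be lowered.

\begin{theorem}[Sharp Stability of the Conditional Score]\label{thm:sharp}
Let $\mu_M=\sqrt{M(2M+1)/6}\,/(M+1)$. For any series $f,g$,
\begin{equation}\label{eq:basic}
|S(f|w)-S(g|w')|\le\frac2{\sqrt3}\sup_{t\in T}\norm{X_{f,w}(t)-X_{g,w'}(t)}.
\end{equation}
In particular, if $f$ is Lipschitz, then
\begin{equation}\label{eq:sharp}
|S(f|w)-S(g|w')|\le\frac2{\sqrt3}\Big(\norm{f-g}_\infty+\mu_M[f]_1|L-L'|\Big).
\end{equation}
For every $M$ and $w$ there are smooth series and a five-point set $T$ for which the two sides of \eqref{eq:sharp} are equal and positive.
This can be arranged with $w=w'$, and also with $f=g$.
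\end{theorem}

\begin{proof}
Inequality \eqref{eq:basic} follows from Lemma~\ref{lem:top}(a) and the triangle inequality.
For \eqref{eq:sharp}, note that $\norm{X_{f,w'}(t)-X_{g,w'}(t)}\le\norm{f-g}_\infty$ and
\[ \norm{X_{f,w}(t)-X_{f,w'}(t)}^2\le\frac1m\sum_{i=0}^M[f]_1^2\Big(\frac{i|L-L'|}{m}\Big)^2=\mu_M^2[f]_1^2|L-L'|^2. \]

For equality, consider the planar points $a_\pm=(0,\pm10)$, $c_\pm=(16,\pm15)$, and $z=(29,0)$.
Their squared distances are
\[
\begin{array}{c|c|c|c|c|c}
a_+c_+,\ a_-c_-&c_\pm z&a_+a_-&a_+c_-,\ a_-c_+&c_+c_-&a_\pm z\\\hline
281&394&400&881&900&941
\end{array}
\]
The edge $a_+a_-$ closes a pentagon.
The next two edges add the triangles $a_+a_-c_\pm$, and the cycle survives.
The edge $c_+c_-$ makes the complex a cone.
So the only bar is $[10,15)$.
Move both $a_\pm$ toward the horizontal axis and both $c_\pm$ away from it, each by a small amount $\eta$.
The order of the edges is unchanged, so $\mp$ increases by exactly $2\eta$.
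The same holds for any scaled copy of the configuration.

Take five widely separated times.
Prescribe $f$ at the nodes $t+i\tau$ so that the five points $X_{f,w}(t)$ form such a copy, with the vertical axis along a unit vector $v\in\mathbb R^m$.
For the first example, take $v$ parallel to $(1,\dots,1)$.
Obtain $g$ by adding $\eta$, $-\eta$, or $0$ on each window as required, interpolating so that $\norm{f-g}_\infty=\eta$.
For the second, take $v$ parallel to $(0,1,\dots,M)$.
If the copy is small enough, we can choose a smooth $f$ with $[f]_1=1$ whose slope near all nodes of a given window is $1$, $-1$, or $0$ as required.
Increasing $L$ by a small $\delta$ then performs the motion with $\eta=\mu_M\delta$.
\end{proof}

The second example needs $\delta$ to be smaller than the lag.
For larger changes of period, the derivative can be dispensed with.

\begin{theorem}[Stability in Frequency with Half a Derivative]\label{thm:half}
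If $[f]_{1/2}<\infty$, then
\[ |S(f|w)-S(f|w')|\le\frac{[f]_{1/2}}{\sqrt3}\left(8\big|\sqrt L-\sqrt{L'}\big|+\sqrt{\frac2m}\big(\sqrt L+\sqrt{L'}\big)\right). \]
For $\gamma<1/2$ and fixed $L$, there is no constant $C$ such that
$\limsup_{M\to\infty}|S(f|w)-S(f|w')|\le C[f]_\gamma|L-L'|$ for all $f$, all $T$, and all $L'$ near $L$.
\end{theorem}

\begin{proof}
Fix $s,t\in T$.
Let $g(u)=f(s+u)-f(t+u)$ and $G=2[f]_{1/2}$, and let $I(\ell)=(\ell^{-1}\int_0^\ell g^2)^{1/2}$.
The distance $D_{f,w}(s,t)$ is the root mean square of $g(\tau\lfloor u/\tau\rfloor)$ over $[0,L]$.
Hence
\[ |D_{f,w}(s,t)-I(L)|\le G\sqrt{L/(2m)}. \]
By Lemma~\ref{lem:top}(a), it remains to show that $|I(L)-I(L')|\le4G|\sqrt L-\sqrt{L'}|$.
The function $I$ is continuous and can vanish only on an initial interval, so it suffices to prove $|I'(\ell)|\le2G/\sqrt\ell$ where $I>0$.

Put $a=|g(\ell)|$.
Then $I'=(a^2-I^2)/(2\ell I)$, and Minkowski's inequality gives $|a-I|\le G\sqrt{\ell/2}$.
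If $a\le2I$, it follows that $|I'|\le\frac32G/\sqrt{2\ell}$.
If $a>2I$, then $a/2<G\sqrt{\ell/2}$, so $d=a^2/(4G^2)<\ell$.
On $[\ell-d,\ell]$ we have $|g|\ge a/2$, and therefore $\ell I^2\ge a^4/(16G^2)$.
This gives $0<I'\le a^2/(2\ell I)\le2G/\sqrt\ell$.

For the last claim, let $L'=L+\delta$.
Let $b_1,b_2$ be congruent tent functions of height $\delta^\gamma$ supported on the two halves of $[L,L']$.
Take four widely separated times $t$, let $f(t+\cdot)$ equal $b_1,b_2,-b_1,-b_2$ on the four windows, and let $f=0$ elsewhere.
Then $[f]_\gamma$ is bounded as $\delta\to0$, and $S(f|w)=0$.
As $M\to\infty$, the distances $D_{f,w'}$ converge to those of a square with side of order $\delta^{\gamma+1/2}$.
The limit of $S(f|w')$ has the same order, which is not $O(\delta)$.
\end{proof}

We now perturb both series of a pair at once.

\begin{theorem}[Stability of the Bi-Conditional Score]\label{thm:bi}
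If $f_1,f_2$ are Lipschitz and $g_1,g_2$ are any series, then
\[ |S(f_1,f_2)-S(g_1,g_2)|\le\frac1{\sqrt3}\sum_{l=1}^2\left(\norm{f_l-g_l}_\infty+\mu_M[f_{3-l}]_1\left|\frac1{w_{f_l}}-\frac1{w_{g_l}}\right|\right). \]
If $f_l$ is $\kappa$-peaked, then also
\[ \left|\frac1{w_{f_l}}-\frac1{w_{g_l}}\right|\le\frac{2\pi}{\kappa w_-^2}\big(\norm{f_l}_\infty+\norm{g_l}_\infty\big)\norm{f_l-g_l}_\infty. \]
\end{theorem}

\begin{proof}
The first inequality is the average of two instances of \eqref{eq:sharp}.
For the second, let $f$ be $\kappa$-peaked, let $\tilde F\in C^1(W)$, and let $\tilde w$ maximize $|\tilde F|$.
With $\Delta=|F_f|^2-|\tilde F|^2$, we have
\[ \kappa(\tilde w-w_f)^2\le|F_f(w_f)|^2-|F_f(\tilde w)|^2\le\Delta(w_f)-\Delta(\tilde w)\le\norm{\Delta'}_\infty|\tilde w-w_f|. \]
Differentiating $\Delta$ gives
\begin{equation}\label{eq:peak}
\kappa|\tilde w-w_f|\le2\norm{F_f-\tilde F}_\infty\norm{F_f'}_\infty+2\norm{\tilde F}_\infty\norm{F_f'-\tilde F'}_\infty.
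\end{equation}
Take $f=f_l$ and $\tilde F=F_{g_l}$, and use $|F_g|\le\norm g_\infty$ and $|F_g'|\le\pi\norm g_\infty$, which hold for every series $g$.
\end{proof}

The first inequality holds for any $T$ and any rule for choosing the frequencies.
It divides the two coefficients of \eqref{eq:KT} by $2\sqrt{M/(M+1)}\ge\sqrt2$ and $2\sqrt{6M/(2M+1)}\ge2\sqrt2$, respectively.
The bounds in \cite{KT} are written with mean value points in place of $\norm{f_1'}_\infty$.
They follow in that form, with smaller constants, by applying the mean value theorem to \eqref{eq:basic}.

\subsection{Stability Under Gaussian Noise}

From now on $\beta\ge1/4$.
Constants $C,c>0$ may depend on $\beta,k,H,\sigma,W,\kappa$, and $N$ exceeds a threshold depending on the same quantities.
Neither the constants nor the threshold depend on $M$.
Put
\[ \lambda=\log N,\qquad K_h=\min\{m,1/h\},\qquad \nu(h)^2=\frac1{Nh}\max\left\{\frac\lambda{K_h},\sqrt{\frac\lambda{K_h}}\right\}. \]
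One may think of $K_h$ as the number of independent coordinates in a smoothed window.
The function $\nu$ is nonincreasing, $h\nu(h)^2$ is nondecreasing, and $\nu^2\ge\lambda/N$.

Let $h_*$ solve $h^\beta=\nu(h)$.
Expanding the definition gives
\[ \nu(h)^2=\max\left\{\frac{\lambda}{Nhm},\ \frac{\sqrt\lambda}{Nh\sqrt m},\ \frac{\sqrt\lambda}{N\sqrt h},\ \frac\lambda N\right\}. \]
Equating $h^{2\beta}$ with the first three terms produces the three terms of \eqref{eq:rate}.
The fourth gives a smaller solution than the third when $N$ is large.
Hence
\begin{equation}\label{eq:hstar}
r_{N,M}=h_*^\beta=\nu(h_*),\qquad 1/N\le h_*\le(\lambda/N)^{1/(2\beta+1)},
\end{equation}
where the lower bound on $h_*$ uses $\beta\ge1/4$.

\begin{proposition}[Uniform Recovery of Window Distances]\label{prop:dist}
Let $f\in\Sigma(\beta,H)$ and $x\ge1$.
With probability at least $1-N^{-2x^2}$, every bandwidth $h$ satisfies
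\[ \sup_{w\in W}\norm{\hat D_{h,w}-D_{f,w}}_\infty\le C_1h^\beta+C_2\,x\,\nu(h). \]
The constant $C_2$ depends only on $k,\sigma,W$.
\end{proposition}

\begin{proof}
The nodes in Definition~\ref{def:smooth} lie within $2kh$ of $t$, and the nodes of one progression are at least $2h$ apart.
By Lagrange's formula, each smoother is a combination of $kq$ observations with weights at most $k^{k-1}/q$ in modulus.
It reproduces polynomials of degree less than $k$, so Taylor's theorem bounds its bias by $Ch^\beta$.
The covariance of its values at two times is at most $Cv$ in modulus, where $v=1/(Nh)$.
This covariance vanishes when the times are more than $4kh$ apart.

Fix $h$ and grid values of $s,t,w$.
Write $K=K_h$ and $z=X_{f,w}(s)-X_{f,w}(t)$.
The inner product in Definition~\ref{def:cv} is
\[ Q=\langle z+a+U,\ z+b+V\rangle, \]
where $a,b$ are deterministic with norms at most $Ch^\beta$, and $U,V$ are independent centered Gaussian vectors.
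The covariance matrix of one rescaled window has entries at most $Cv/m$ in modulus, and at most $1+8khwm$ of them are nonzero in each row.
Its trace is thus at most $Cv$, and its operator norm is at most $Cv(1/m+h)\le Cv/K$.
Passing to the difference of two windows costs a factor of at most four, so the same bounds hold for $U$ and $V$.

Let $u>0$.
Outside an event of probability $7e^{-u}$, we have
\begin{align*}
|\langle z+a,V\rangle|&\le C\norm{z+a}\sqrt{vu/K}, & |\langle z+b,U\rangle|&\le C\norm{z+b}\sqrt{vu/K},\\
|\langle U,V\rangle|&\le C\norm U\sqrt{vu/K}, & \norm U&\le C\sqrt v+C\sqrt{vu/K}.
\end{align*}
The first three are scalar Gaussian tail bounds, the third conditionally on $U$.
The fourth is Gaussian concentration for the norm.
Take $u=8x^2\lambda$.
Then $\sqrt{vu/K}\le Cx\nu(h)$ and $|\langle U,V\rangle|\le Cx^2\nu(h)^2$.
Consequently
\[ \big|Q-\norm z^2\big|\le2\varepsilon\norm z+\varepsilon^2,\qquad \varepsilon=Ch^\beta+C'x\nu(h), \]
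with $C'$ depending only on $k,\sigma,W$.

Let $\hat d=\sqrt{\max\{0,Q\}}$.
If $\norm z\le\varepsilon$, then $\hat d\le2\varepsilon$.
Otherwise $|\hat d-\norm z|\le|Q-\norm z^2|/\norm z\le3\varepsilon$.
In both cases the error is at most $3\varepsilon$.
There are at most $N^5$ grid choices of $(h,s,t,w)$, and $7N^{5-8x^2}\le N^{-2x^2}$.
Finally, rounding changes $D_{f,w}(s,t)$ by at most $CN^{-\bar\beta}$.
This is at most $Ch^\beta$ if $\beta\le1$, and at most $\nu(h)$ if $\beta>1$.
\end{proof}

The proposition is uniform in $w$, so the frequency may be chosen after seeing the data.

\begin{theorem}[Stability of the Scores Under Gaussian Noise]\label{thm:upper}
Use the bandwidth $h=\lceil Nh_*\rceil/N$. For every $M\ge1$ the following hold.
\begin{enumerate}
\item[(a)] If $\beta\ge1/4$ and $f\in\Sigma(\beta,H)$, then
\[ \E\sup_{w\in W}|\hat S(f|w)-S(f|w)|\le C\,r_{N,M}. \]
\item[(b)] If $\beta\ge3/4$ and $f_1,f_2\in\Sigma(\beta,H)$ are $\kappa$-peaked, then
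\[ \E\,|\hat S(f_1,f_2)-S(f_1,f_2)|\le C\,r_{N,M}. \]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $h_*\le h\le2h_*$, both $h^\beta$ and $\nu(h)$ are at most $Cr_{N,M}$.
Integrate the tail bound of Proposition~\ref{prop:dist} over $x$ and apply Lemma~\ref{lem:top}(a).

(b) Let $f$ be either series and put $G=\hat F-\E\hat F$.
For $l=0,1,2$ and each $w$, we have $\E|G^{(l)}(w)|^2\le C/N$.
Since $\norm{G^{(l)}}_\infty\le|G^{(l)}(w_-)|+\int_W|G^{(l+1)}|$, it follows that $\E\norm{G^{(l)}}_\infty^2\le C/N$ for $l=0,1$.
Moreover, $\E\hat F$ and its derivative are Riemann sums for $F_f$ and $F_f'$, with errors at most $CN^{-\bar\beta}\le CN^{-1/2}$.
Applying \eqref{eq:peak} with $\tilde F=\hat F$ and then the Cauchy--Schwarz inequality gives $\E|\hat w_f-w_f|\le CN^{-1/2}$.

By \eqref{eq:basic}, $|S(f_1|w)-S(f_1|w')|\le C|w-w'|^{\bar\beta}$.
Part (a) and Jensen's inequality now yield
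\[ \E|\hat S(f_1|\hat w_{f_2})-S(f_1|w_{f_2})|\le Cr_{N,M}+CN^{-\bar\beta/2}. \]
For $\beta\ge3/4$ we have $\bar\beta/2\ge2\beta/(4\beta+1)$, so $N^{-\bar\beta/2}\le r_{N,M}$.
Exchange the two series and average.
\end{proof}

\subsection{Optimality of the Rate}

We next show that no procedure does better, in any embedding dimension.
In low dimensions we hide a small loop at an unknown time.
In high dimensions we start from a random series whose embedding has only short bars, and close a loop by repeating one window at an unknown later time.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $\beta\ge1/4$. For every $M\ge1$ and every estimator $\tilde S$ based on the noisy samples, the following hold.
\begin{enumerate}
\item[(a)] For each $w\in W$, \ $\sup_{f\in\Sigma(\beta,H)}\E|\tilde S-S(f|w)|\ge c\,r_{N,M}$.
\item[(b)] There is $\kappa_0=\kappa_0(\beta,H,W)>0$ such that, for $0<\kappa\le\kappa_0$,
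\[ \sup_{f_1,f_2}\E|\tilde S-S(f_1,f_2)|\ge c\,r_{N,M}, \]
where $f_1,f_2$ range over the $\kappa$-peaked members of $\Sigma(\beta,H)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (a) and deduce (b) at the end.
Fix $w\in W$, and write $h=h_*$, $K=K_h$, and $\alpha=a_0h^\beta$, where $a_0>0$ is a small constant.
By \eqref{eq:hstar},
\begin{equation}\label{eq:snr}
Nh^{2\beta+1}=\max\{\lambda/K,\sqrt{\lambda/K}\}.
\end{equation}
Fix a smooth nondecreasing $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$.
Fix also a smooth, nonincreasing, nonzero series $f_*$ that vanishes on $[0,1-1/(4w_+)]$ and has $\norm{f_*}_\beta\le H/2$.
Then $f_*\le0$, and $f_*=0$ on $[0,5L]$.
The dissimilarity $D_{f_*,w'}$ is monotone for every $w'$, so $S(f_*|w')=0$.

Every series below has the form $f_*(t)+\alpha G(t/h)$, where $G$ and its first $\lceil\beta\rceil$ derivatives are bounded in terms of $\phi$ and $\beta$ alone.
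All of them lie in $\Sigma(\beta,H)$ once $a_0$ is small.

\medskip\noindent\textit{Reduction to testing.}
Let $\vartheta=1/(2\beta+2)$.
We construct a null distribution on series, and alternative distributions indexed by a set $\cP$ with $|\cP|\ge N^\vartheta$.
They will have two properties.
\begin{enumerate}
\item[(i)] For some constants $c_0<c_1$, we have $\mp(D_{f,w})\le c_0\alpha$ under the null and $\mp(D_{f,w})\ge c_1\alpha$ under each alternative, with probability at least $1-4/N$.
\item[(ii)] The likelihood ratios $\Lambda_p$ of the alternatives to the null satisfy $\E_0\Lambda_p\Lambda_{p'}=1$ for $p\ne p'$, and $\E_0\Lambda_p^2\le N^{\vartheta/2}$.
Here the ratios are those of the data, or of a vector from which the data can be simulated without knowing $f$.
\end{enumerate}
By (ii), the average $\bar\Lambda$ of the $\Lambda_p$ satisfies $\E_0(\bar\Lambda-1)^2\le N^{-\vartheta/2}$.
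The laws of the data under the null and under the average alternative are therefore at total variation distance $o(1)$.
So the test that compares $\sqrt3\,\tilde S$ with $(c_0+c_1)\alpha/2$ errs with probability at least $1/2-o(1)$ under one of these two laws.
By (i), under that law $\sqrt3\,|\tilde S-S(f|w)|\ge(c_1-c_0)\alpha/2$ with probability at least $1/2-o(1)$.
This gives (a).

The construction has two cases, separated by a constant $A\ge1$.
We choose $A$ in Case 2, independently of $a_0$, and choose $a_0$ afterwards.

\medskip\noindent\textbf{Case 1: $m<A\lambda$.}
We first find $E\subseteq\{0,\dots,M\}$ with $|E|\ge2$ and
\begin{equation}\label{eq:shift}
|E\setminus(E+n)|\ge m/1000\quad\text{for every integer }n\ne0.
\end{equation}
If $m<1000$, take $E=\{0,1\}$.
Otherwise choose a uniformly random subset.
For fixed $n$, the left side of \eqref{eq:shift} has mean at least $m/4$, and changing one membership changes it by at most $2$.
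By the bounded differences inequality \cite{McD}, it falls below $m/8$ with probability at most $e^{-m/128}$.
It suffices to consider $1\le|n|\le m$, and $2me^{-m/128}<1$, so a suitable $E$ exists.
Split it into two parts $E_1,E_2$, each of size at least $|E|/3\ge m/3000$.

Let $\zeta(x)=\phi(x)-\phi(x-2)$.
As $x$ runs over $[0,4]$, the point $(\zeta(x),\zeta(x-1))$ travels around the unit square.
It visits $(0,0),(1,0),(1,1),(0,1),(0,0)$ at the integers.
Define
\[ g(t)=\alpha\sum_{i\in E_1}\zeta\Big(\frac{t-i\tau}h\Big)+\alpha\sum_{i\in E_2}\zeta\Big(\frac{t-i\tau}h-1\Big),\qquad g_p(t)=g(t-4ph), \]
for $p\in\cP=\{0,\dots,\lfloor\tau/(4h)\rfloor-1\}$.
By \eqref{eq:hstar}, $|\cP|\ge N^\vartheta$.
The null is the single series $f_*$, and alternative $p$ is the single series $f_*+g_p$.

\smallskip\noindent\textit{Property (i).}
The null has $\mp=0$.
For $f=f_*+g_p$, write $X=X_{f,w}$ and $D=D_{f,w}$.
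We apply Lemma~\ref{lem:top}(c) with $t_0=4ph$, $u_l=t_0+lh$, and $t_1=t_0+4h$.
Both $X(t_0)$ and $X(t_1)$ are zero, and $z=X(u_2)$ equals $\alpha m^{-1/2}\mathbf 1_E$.
For $s_1\in I_1$ and $s_2\in I_2$, the vectors $X(s_1)-z$ and $X(s_2)-z$ are supported on $E_2$ and $E_1$, respectively.
Hence $\norm{X(s_1)-z}\le D(s_1,s_2)$.

Write $s_0\in I_0$ as $t_0+n\tau+x$ with $n\in\mathbb Z$ and $0\le x<\tau$.
If $n\ne0$, the window of $g_p$ at $s_0$ vanishes on $E\setminus(E-n)$.
If $n=0$, then $x<h$ or $x\ge3h$, and the window vanishes on $E_2$ or on $E_1$.
Since $f_*\le0$, in every case $X(s_0)$ is nonpositive on at least $m/3000$ coordinates in $E$.
Therefore
\[ \alpha/\sqrt{3000}\le\norm{X(s_0)-z}\le D(s_0,s_1)+D(s_1,s_2), \]
and Lemma~\ref{lem:top}(c) gives $\mp(D)\ge\alpha/220$.

\smallskip\noindent\textit{Property (ii).}
For Gaussian shifts,
$\E_0\Lambda_p\Lambda_{p'}=\exp\big(\sigma^{-2}\sum_jg_p(j/N)g_{p'}(j/N)\big)$.
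This equals $1$ for $p\ne p'$, because $g_pg_{p'}=0$.
Each of the at most $m$ bumps of $g_p$ meets at most $3Nh+1\le4Nh$ sample times.
In this case $K=m$, so \eqref{eq:snr} gives $Nh^{2\beta+1}\le\sqrt A\,\lambda/m$.
Thus $\sum_jg_p(j/N)^2\le4a_0^2\sqrt A\,\lambda$, and (ii) holds for small $a_0$.

\medskip\noindent\textbf{Case 2: $m\ge A\lambda$.}
For large $N$ we have $K\ge A\lambda$ and $h<L/8$.
Let
\[ \psi(x)=\sin\big(\tfrac\pi2\phi(x+1)\big)\cos\big(\tfrac\pi2\phi(x)\big),\qquad \Gamma(x)=\big(\psi(x-j)\big)_{j\in\mathbb Z}\in\ell^2. \]
The function $\psi$ vanishes outside $(-1,1)$.
On $[j,j+1]$ the curve $\Gamma$ follows the quarter circle from the basis vector $e_j$ to $e_{j+1}$.
Two of its points, at angles $a$ and $b$ along their arcs, have inner product $\cos(b-a)$ on the same arc, $\sin a\cos b$ on consecutive arcs, and $0$ otherwise.
It follows that $\norm{\Gamma(x)-\Gamma(x')}$ is a monotone dissimilarity, equal to $\sqrt2$ when $|x-x'|\ge2$.

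For signs $\theta_j=\pm1$, define
\[ f_\theta(t)=f_*(t)+\alpha\sum_{j=0}^{\lceil1/h\rceil}\theta_j\,\psi(t/h-j). \]
Under the null, the signs are independent and uniform.
Let $J$ be the set of indices that affect the window at time $0$, that is,
\[ J=\{j:\ \psi(i\tau/h-j)\ne0\text{ for some }0\le i\le M\}. \]
Then $0\le jh<L+h$ on $J$, and $|J|\le\min\{2m,L/h+2\}\le2K$.
Let $\cP$ consist of the integers $p$ with $3L\le ph\le4L$.
Then $|\cP|\ge N^\vartheta$, and each $J+p$ is disjoint from $J$.
Under alternative $p$, we set $\theta_{j+p}=\theta_j$ for $j\in J$, with all signs outside $J+p$ independent and uniform.

\smallskip\noindent\textit{Property (i) under the null.}
Write $D=D_{f_\theta,w}$ and $\bar D=(\E_0D^2)^{1/2}$.
For fixed $s,t$ we have $D(s,t)=\norm{z+B\theta}$, where $z=X_{f_*,w}(s)-X_{f_*,w}(t)$ and row $i$ of $B$ is
\[ \alpha m^{-1/2}\big(\Gamma((s+i\tau)/h)-\Gamma((t+i\tau)/h)\big). \]
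Thus $\bar D^2$ is $D_{f_*,w}^2$ plus the sum of the squared norms of these rows.
Every summand is monotone, so $\mp(\bar D)=0$.
Moreover, $\bar D(s,t)\ge\sqrt2\,\alpha$ when $|s-t|\ge2h$.

The absolute row sums of $B$ are at most $4\alpha m^{-1/2}$, and its absolute column sums are at most $2\alpha m^{-1/2}(1+2h/\tau)$.
The squared operator norm is at most the product of these bounds, so $\norm B^2\le8(1+2w_+)\alpha^2/K$.

We use Talagrand's inequality \cite[Corollary 4.10]{Led} in the following form: a convex $1$-Lipschitz function of independent signs differs from its median by more than $u$ with probability at most $4e^{-u^2/16}$.
If the function is nonnegative, integrating this tail shows that its root mean square is within $8$ of its median.
Hence
\[ \mathbb P_0\Big(|D(s,t)-\bar D(s,t)|>(8+12\sqrt\lambda)\norm B\Big)\le4N^{-9}. \]
Choose $A$, depending only on $w_+$, so that $K\ge A\lambda$ makes this threshold at most $\alpha/20$.
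Take a union bound over pairs from an $N^{-4}$-net of $T$ with at most $N^4$ points.
Moving $s$ and $t$ to the net changes each of $D$ and $\bar D$ by at most $2HN^{-4\bar\beta}\le2H/N$.
This is $o(\alpha)$, since $r_{N,M}\ge N^{-1/2}$.
So $\norm{D-\bar D}_\infty\le\alpha/10$ with probability at least $1-4/N$, and then $\mp(D)\le\alpha/10$.

\smallskip\noindent\textit{Property (i) under alternative $p$.}
The windows at $t_0=0$ and $t_1=ph$ coincide, and both times lie in $T$.
Put $u_2=3L/2$, $u_1=u_2-2h$, and $u_3=u_2+2h$.
The window at any time $t$ involves only indices with $t-h<jh<t+L+h$.
Hence no window involves both $j$ and $j+p$.
Also, a window starting in $[u_1,u_3]$ involves no index of $J\cup(J+p)$.

For fixed $s\in[u_1,u_3]$ and $t\in T$, the signs that determine $D(s,t)$ are therefore independent.
So $D(s,t)$ has the same law as under the null.
The same net argument gives $|D-\bar D|\le\alpha/10$ on $[u_1,u_3]\times T$ with probability at least $1-4/N$.
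In any triple $(s_0,s_1,s_2)\in I_0\times I_1\times I_2$, the time $s_0$ is at least $2h$ away from $s_1$ or from $s_2$.
That pair has $D\ge(\sqrt2-1/10)\alpha\ge\alpha$.
Lemma~\ref{lem:top}(c) gives $\mp(D)\ge\alpha/2$.

\smallskip\noindent\textit{Property (ii).}
After subtracting $f_*$, the data are $\Psi\theta+\xi$, where $\Psi_{lj}=\alpha\psi(l/(Nh)-j)$.
The row sums of $\Psi$ are at most $2\alpha$ and its column sums are at most $3\alpha Nh$.
Thus $\norm\Psi^2\le\rho\sigma^2$, where by \eqref{eq:snr}
\[ \rho=6\alpha^2Nh/\sigma^2=6a_0^2\sigma^{-2}\sqrt{\lambda/K}. \]
For small $a_0$ we have $\rho\le1$.
Given $\theta$, let $Z$ have law $\mathcal N(\theta,\rho^{-1}I)$.
Adding an independent $\mathcal N(0,\sigma^2I-\rho^{-1}\Psi\Psi^T)$ vector to $\Psi Z$ reproduces the law of the data.
So we may compute likelihood ratios for $Z$.

Put $v_j=\tanh(\rho Z_j)$.
Given $\theta_j$, the density of $Z_j$ relative to its null law is $1+\theta_jv_j$.
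Averaging over the signs gives
\[ \Lambda_p=\prod_{j\in J}(1+v_jv_{j+p})=\sum_{J'\subseteq J}\ \prod_{j\in J'\cup(J'+p)}v_j. \]
Under the null, the $v_j$ are independent and centered, so products over different sets are orthogonal.
A nonempty set $J'\cup(J'+p)$ determines $J'$, which is its intersection with $J$, and then determines $p$.
Hence $\E_0\Lambda_p\Lambda_{p'}=1$ for $p\ne p'$.
Finally, $\E_0v_j^2\le\rho^2\E_0Z_j^2=\rho^2+\rho\le2\rho$, so
\[ \E_0\Lambda_p^2\le(1+4\rho^2)^{2K}\le e^{8\rho^2K}=N^{288a_0^4/\sigma^4}. \]
This proves (ii) for small $a_0$ and completes (a).

\medskip\noindent\textit{Proof of (b).}
The series $f_*$ has one sign and is supported in an interval of length $1/(4w_+)$.
Therefore, for all $w\in W$,
\[ \frac{d}{dw}|F_{f_*}(w)|^2=-2\pi\iint f_*(s)f_*(t)(s-t)\sin\big(2\pi w(s-t)\big)\,ds\,dt<0. \]
By compactness this derivative is at most $-2\gamma$ on $W$, for some $\gamma>0$.
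Every series $f$ constructed above has $\norm{f-f_*}_\infty\le2\alpha=o(1)$, so the derivative of $|F_f|^2$ is at most $-\gamma$ on $W$.
Hence $f$ and $f_*$ have frequency $w_-$ and are $\kappa_0$-peaked, with $\kappa_0=\gamma/(w_+-w_-)$.

Take $f_2=f_*$, and let $f_1$ range over the series constructed for $w=w_-$.
Then $S(f_1,f_2)=\frac12S(f_1|w_-)$.
The samples of $f_2$ are independent of those of $f_1$ and have the same law under every hypothesis.
The testing argument therefore applies unchanged.
\end{proof}

\begin{remark}[Persistence Diagrams]
The filtrations of $D$ and $D'$ are $\frac12\norm{D-D'}_\infty$-interleaved, and the bottleneck distance between their diagrams is at most the interleaving parameter \cite{CSO}.
So Theorem~\ref{thm:upper}(a) also holds for the whole diagram of the rescaled embedding, in every homological degree.
Since $\mp$ is $2$-Lipschitz in the bottleneck distance, Theorem~\ref{thm:lower}(a) shows that $r_{N,M}$ is the minimax rate for the one-dimensional diagram.
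\end{remark}

\subsection{A Minimum Embedding Dimension for the Best Rate}

The choice of $M$ is studied in \cite[Theorem 16]{KT} without noise.
With noise, the preceding theorems give a threshold that is both necessary and sufficient.

\begin{corollary}[A Minimum Embedding Dimension]\label{cor:dim}
Let $\beta\ge3/4$, $0<\kappa\le\kappa_0$, and $M_*=(N^2/\log N)^{1/(4\beta+1)}$, and let $M$ depend on $N$.
The minimax error for $S(f_1,f_2)$ is $O\big((\sqrt{\log N}/N)^{2\beta/(4\beta+1)}\big)$ if and only if $M/M_*$ is bounded away from zero.
For bounded $M$, it has the order \eqref{eq:sup}.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the minimax error has order $r_{N,M}$.
The first term in \eqref{eq:rate} is at most the second exactly when $m\ge\log N$.
The ratio of the second term to the third is $(M_*/m)^{\beta/(4\beta+2)}$.
Both claims follow.
\end{proof}

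\section{An Algorithm for the Cross-Validated Score}\label{sec:alg}

Given two noisy records and an embedding dimension, the estimator of Theorem~\ref{thm:upper} is computed as follows.
\begin{enumerate}
\item \textbf{Estimate} each frequency by maximizing $|\hat F|$ over $W$.
\item \textbf{Smooth} the even and odd samples of each record separately.
\item \textbf{Form} the matrix $\hat D_{h,w}$ on $T\cap(\mathbb Z/N)$ for each record, using the frequency of the other.
\item \textbf{Compute} the longest one-dimensional Vietoris--Rips bar of each matrix.
\item \textbf{Return} the average of the two lengths, divided by $\sqrt3$.
\end{enumerate}
Steps 2 and 3 take $O(N^2M)$ operations by direct evaluation.
Step 4 uses at most $N$ vertices, as does the algorithm of \cite{KT}.

The bandwidth in Theorem~\ref{thm:upper} depends on $\beta$.
Lepski's method \cite{Lep} removes this dependence with no loss in the rate.
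The rule below uses $\sigma$ and the upper bound $k\ge\beta$, but not $\beta$ or $H$.

\begin{proposition}[Automatic Choice of Bandwidth]
Let $\hat h$ be the largest bandwidth $h$ such that
\[ \sup_{w\in W}\norm{\hat D_{h,w}-\hat D_{h',w}}_\infty\le4C_2\nu(h')\quad\text{for all bandwidths }h'\le h. \]
If $1/4\le\beta\le k$ and $f\in\Sigma(\beta,H)$, then the score computed with $\hat h$ satisfies
$\sup_w|\hat S(f|w)-S(f|w)|\le Cr_{N,M}$ with probability at least $1-N^{-2}$.
\end{proposition}

\begin{proof}
Work on the event of Proposition~\ref{prop:dist} with $x=1$.
Let $h_0$ be the largest bandwidth with $C_1h_0^\beta\le C_2\nu(h_0)$.
It exists for large $N$, because $\nu(1/N)\ge(\lambda/N)^{1/4}$.
At every $h'\le h_0$ the error in the distances is at most $2C_2\nu(h')$.
Hence $\hat h\ge h_0$, and the error at $\hat h$ is at most $6C_2\nu(h_0)$.

If $h_0\ge h_*$, then $\nu(h_0)\le r_{N,M}$.
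Otherwise $2h_0$ is a bandwidth that violates the inequality defining $h_0$.
Then $\nu(h_0)\le\sqrt2\,\nu(2h_0)\le Ch_0^\beta\le Cr_{N,M}$.
Lemma~\ref{lem:top}(a) finishes the proof.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

For worst-case perturbations, the constants for the conditional score in Theorem~\ref{thm:sharp} cannot be improved over general sets of starting times.
Gaussian noise behaves differently.
When $M$ is bounded, the rate \eqref{eq:sup} of uniform estimation is also optimal for the score.
As $M$ grows, the cross-validated score becomes polynomially more accurate, until $M$ reaches order $M_*$.

Several questions remain.
We have not determined the bi-conditional rate for $\beta<3/4$, where our bound on the cost of estimating the frequency can exceed $r_{N,M}$.
Our lower bound is a worst case over the class, and its examples have their spectral peak at the edge of the band; narrower classes of series may allow faster rates.
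Like the theorems of \cite{KT}, ours concern the score without the centering and normalization step in their Algorithm~1.
Finally, we report no experiments, and it would be useful to learn at which sample sizes the improvement becomes visible.

\end{document}
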